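# On the Best Possible Rate of Redescending M-kernel Smoothers at Jumps and Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The M-kernel smoother of Chu et al. (1998) descends from the central observation to the nearest root of its estimating equation. It preserves jumps which exceed the range of the noise. We ask how well it can do when the noise is unbounded and the score function may be chosen freely for each sample size. The criterion is the maximal mean squared error over piecewise Lipschitz signals or images whose jump height ranges over a fixed interval. For Gaussian and other smooth symmetric noise, no score function improves on the rate of linear smoothing. For a class of known symmetric densities with a cusp, we find the exact best rate, which is faster. For Laplace noise in one dimension it is $n^{-6/11}(\log n)^{1/11}$, while shrinking the scale of a fixed score function gives at best $n^{-1/2}$. For this class of densities, a global minimizer is faster by a power of $n$ than every smoother coupled to the central observation.

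**Keywords:** nonparametric regression, M-kernel estimation, redescending score function, jump preservation, rate of convergence, deconvolution

**AMS Subject classification:** 62G08, 62G20, 62G35

## 1 Introduction

Suppose that a signal ($D=1$) or an image ($D=2$) $m:[0,1]^D\to\mathbb R$ is observed as $Y_j=m(x_j)+\varepsilon_j$ on a grid of $n^D$ points, with independent errors of density $f$. An M-kernel smoother estimates $m(x_j)$ by a zero of

$$S_j(y):=\sum_i w_i\,\psi(y-Y_{j+i}),\tag{1}$$

where the $w_i$ are kernel weights and $\psi$ is the score function. Härdle and Gasser (1984) treated monotone $\psi$. Chu et al. (1998) took the redescending score $\psi=-L'(\cdot/g_n)$, with a density $L$ and a scale $g_n\to0$, and selected the zero reached by descent from $Y_j$. We call this selection rule *coupling*.

Hillebrand and Müller (2006) proved consistency of the coupled smoother at a jump. They assumed a strongly unimodal $f$ whose support is shorter than the jump height, and they later extended the result to corners in images (Hillebrand and Müller (2007)). Under their assumption $Y_j$ reveals on which side of the jump $x_j$ lies. Under Gaussian or Laplace noise it points to the wrong side with positive probability, however large the jump is. This raises two questions. How accurate can a coupled smoother then be, with the best possible score function? And does coupling still help?

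The closest earlier results concern particular filters. Arias-Castro and Donoho (2009) showed that mean and median smoothers both have the maximal risk $n^{-D/(D+1)}$ on piecewise Lipschitz functions, for Gaussian and Laplace noise alike. We call this the *linear rate*. They obtained faster rates by applying two median filters in succession, which is not of the form (1). Maleki et al. (2012) gave lower bounds for general linear filters and for nonlocal means. Arias-Castro et al. (2012) showed that Yaroslavsky's filter, a one-step relative of the coupled smoother, is optimal if the noise level tends to zero sufficiently fast. We know of no earlier bound which covers all score functions.

The answer depends on the smoothness $s$ of $f$, defined in Section 2. For $1<s\le D+1$, no coupled smoother has a risk of smaller order than

$$r_n(s):=\left(\frac{(\log n)^{D+1-s}}{n^{3D}}\right)^{1/(s+2D+2)}.\tag{2}$$

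Gaussian, logistic and Student densities admit $s=D+1$, for which (2) is the linear rate. The densities proportional to $\exp(-|u|^\alpha)$, $1/2<\alpha<2$, have $s=\alpha+1/2$. For them, (2) is attained by a redescending score function depending on $f$ whenever $s<D+1$. Table 1 shows the Laplace case $\alpha=1$.

| Smoother | $D=1$ | $D=2$ |
|---|---|---|
| Mean, median (Arias-Castro and Donoho) | $n^{-1/2}$ | $n^{-2/3}$ |
| Coupled, fixed $L$ with shrinking scale (lower bound) | $n^{-1/2}$ | $n^{-2/3}$ |
| Coupled, best score function (exact order) | $n^{-6/11}(\log n)^{1/11}$ | $n^{-4/5}(\log n)^{1/5}$ |
| Global minimizer (upper bound) | $n^{-4/7}(\log n)^{4/7}$ | $n^{-8/9}(\log n)^{4/9}$ |

Table 1: Maximal risk under Laplace noise

The lower bounds rest on a rigidity property. A coupled smoother can beat the linear rate only if its expected score, after truncation and normalization, approaches the sign function near the origin. So $\psi$ has to undo the convolution with $f$. This increases the variance in smooth regions and creates false zeros near the jump, and balancing these effects gives (2). A global minimizer is not stopped by shallow false zeros, which explains the last row of Table 1.

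Section 2 contains the assumptions. The lower bound for all score functions is proved in Section 3, and the one for a fixed $L$ with shrinking scale in Section 4. Section 5 gives the matching upper bound and treats the global minimizer.

## 2 Assumptions and definition of $m_n(x)$

The following conditions are in force throughout. The constants $0<d_1<d_2$ and $C_0\ge1$ are fixed, and $D\in\{1,2\}$.

$\mathcal C1$ The design points are $x_j=((j_1-\frac12)/n,\dots,(j_D-\frac12)/n)$ for $j\in\{1,\dots,n\}^D$.

$\mathcal C2$ The class $\mathcal M$ consists of the functions $m(x)=\mu(x)+d\,1\{x^{(1)}\ge t\}$ with $d\in[d_1,d_2]$, where $|\mu|\le C_0$ and $\mu$ has Lipschitz constant $C_0$ for the maximum norm. If $D=1$, then $t\in[\frac14,\frac34]$. If $D=2$, then $t=t(x^{(2)})$ is continuous with values in $[\frac14,\frac34]$, and outside at most $C_0$ corner points it is $C^2$ with $|t'|,|t''|\le C_0$.

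$\mathcal C3$ The weights are $w_i=K(i/(nh))$, $i\in\mathbb Z^D$, with $0<h\le\frac18$. The fixed kernel $K$ satisfies $0\le K\le1$ and $K(-u)=K(u)$, vanishes outside $[-1,1]^D$, and is bounded away from zero near the origin.

Put $N:=(nh)^D$. The sum (1) extends over the offsets $i$ with $|i|_\infty\le nh$ for which $x_{j+i}$ exists. If all of them exist, the window is called *complete*. For large $nh$, a complete window has at most $9N$ points, and its total weight $W$ is of order $N$.

A score function is any continuous $\psi:\mathbb R\to\mathbb R$. It may depend on $n$, so no separate scale parameter is needed. The coupled smoother is

$$m_n(x_j):=\begin{cases}\max\{y\le Y_j:S_j(y)=0\}&\text{if }S_j(Y_j)\ge0,\\ \min\{y\ge Y_j:S_j(y)=0\}&\text{if }S_j(Y_j)<0,\end{cases}$$

with $m_n(x_j):=Y_j$ if the relevant set is empty. This is the description by roots in Section 1 of Hillebrand and Müller (2006). It agrees with their definition by local minima whenever $S_j$ crosses zero upwards at the selected root. For every $y$,

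$$Y_j>y,\ S_j(y)\le0\ \Rightarrow\ m_n(x_j)\ge y,\qquad Y_j<y,\ S_j(y)\ge0\ \Rightarrow\ m_n(x_j)\le y.\tag{3}$$

We study the risk

$$R_n(\psi,h):=\sup_{m\in\mathcal M}\ n^{-D}\sum_jE\big(m_n(x_j)-m(x_j)\big)^2 .$$

The first of the following assumptions is used for the lower bounds, and the second for the upper bounds.

$\mathcal F_s$ ($1<s\le3$) The density $f$ is even, continuous and positive, and $f=f_0+f_1$. Here $f_0>0$, and $\log f_0$ is $C^3$ with bounded second and third derivatives. The function $f_1$ vanishes outside $[-1,1]$, is $C^3$ on $\mathbb R\setminus\{0\}$, and satisfies $|f_1^{(k)}(u)|\le C|u|^{s-1/2-k}$ for $k=0,\dots,3$. If $s=3$, then $f_1=0$.

$\mathcal G_s$ The density $f$ is even and bounded, all its moments are finite, and its characteristic function satisfies $\hat f(\omega)\ge c(1+|\omega|)^{-s-1/2}$.

Assumption $\mathcal F_s$ becomes stronger as $s$ increases. Gaussian, logistic and Student densities satisfy $\mathcal F_3$. For $1/2<\alpha<2$, the density proportional to $\exp(-|u|^\alpha)$ satisfies both $\mathcal F_s$ and $\mathcal G_s$ with $s=\alpha+1/2$. Indeed, $f_0$ can be taken constant near zero, and $\hat f$ is a multiple of a symmetric $\alpha$-stable density, which is positive with tails of order $|\omega|^{-1-\alpha}$.

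The letters $c,C$ denote positive constants independent of $n$. We write $f_y:=f(\cdot-y)$ for the density of $y-\varepsilon_j$, and $E_y\chi:=\int\chi f_y$. For $b>0$ let

$$\nabla\Gamma:=\Gamma(-3b)-3\Gamma(-b)+3\Gamma(b)-\Gamma(3b),\qquad \phi:=f_{-3b}-3f_{-b}+3f_b-f_{3b}.$$

**Lemma 1** *Under Assumption $\mathcal F_s$, the following bounds hold uniformly for $y,z$ in a bounded set, $|v|\le1$ and $0<b\le1/36$.*

(a) $f_y^2\le Cf_zf_{2y-z}$.

(b) $\int f'^2/f<\infty$ *and* $\int(f'_{y+v}-2f'_y+f'_{y-v})^2/f\le C|v|^{2s-2}$.

(c) $\int\phi^2/f_z\le Cb^{2s}$ *and* $\int_{|u|>\sqrt b}\phi^2/f_z\le Cb^{s+3}$.

(d) $E_0|f_v/f-1|^p\le C_p|v|^{p/2}$ *for every $p\ge1$.*

**Proof.** Let $\ell=\log f_0$. The ratio $f/f_0$ is bounded above and below. By Taylor's formula, so is $f(u+y)/(f(u)e^{y\ell'(u)})$ for bounded $y$. This proves (a), and integration shows that $\int e^{A|\ell'|}f<\infty$ for every $A$.

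For $k\le3$, bounded $y,z$ and a suitable $A$, we have

$$|f_0^{(k)}(u+y)|\le Ce^{A|\ell'(u)|}f(u),\qquad f(u)/f_z(u)\le Ce^{A|\ell'(u)|}.$$

Hence $\int f_0'^2/f<\infty$, and the contributions of $f_0$ to the bounds in (b), (c) and (d) are $O(v^4)$, $O(b^6)$ and $O(|v|^p)$.

For $f_1$ we may assume $s<3$ and ignore the denominators. Since $s>1$, $f_1'$ is square integrable. Splitting the integral in (b) at $|u-y|=2|v|$ bounds it by

$$C\int_0^{3|v|}u^{2s-3}du+Cv^4\int_{|v|}^\infty u^{2s-7}du\le C|v|^{2s-2}.$$

The contribution of $f_1$ to $\phi(u)$ is $O(b^{s-1/2})$ for $|u|\le6b$ and $O(b^3|u|^{s-7/2})$ otherwise, which gives (c). Finally, $f_1$ is Hölder continuous of order $1/2$ because $f_1'\in L^2$. This gives (d). □

## 3 Lower bound for all score functions under Assumption $\mathcal F_s$

**Theorem 1** *Let Assumption $\mathcal F_s$ hold with $1<s\le D+1$. There is $c>0$ such that, for all sufficiently large $n$, all $h\in(0,\frac18]$ and all continuous $\psi$,*

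$$R_n(\psi,h)\ge c\,r_n(s).$$

No boundedness, symmetry or moment condition is imposed on $\psi$, and the jump heights $d_1<d_2$ may be arbitrarily large.

The proof is by contradiction. In Lemmas 3 to 7 we consider $\psi=\psi_n$ and $h=h_n$ along a subsequence on which $R:=R_n(\psi,h)$ satisfies

$$R=o(\bar R)\quad\text{for some sequence}\quad\bar R=o\big(n^{-D/(D+1)}\big).\tag{4}$$

The Fisher information is finite, and each estimate uses at most $9\max(N,1)$ observations. Le Cam's two-point bound, applied to a step function and its vertical shift by $c\max(N,1)^{-1/2}$, therefore gives $R\ge c/\max(N,1)$. Consequently $nh\to\infty$, and

$$b:=(\bar R/h)^{1/2}\quad\text{satisfies}\quad b^2\le Cn\bar R^{1+1/D}\to0.\tag{5}$$

Arguments such as $y$ and $z$ may depend on $n$. A statement proved for all such sequences holds uniformly.

The first lemma limits how fast an expected score can level off.

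**Lemma 2** *Let $\chi$ be bounded, $a\in\mathbb R$, $\Gamma(y)=E_y\chi$ and $\sigma^2=E_0(\chi-a)^2$. Then, for small $b$,*

$$|\nabla\Gamma|\le C\sigma b^s,\qquad\sup_{|y|\le3b}|\Gamma'(y)|\le C\sigma b^{s-1}+Cb^{-1}\max_{y=\pm b,\pm3b}|\Gamma(y)|.$$

**Proof.** The derivative $\Gamma'(y)=-\int(\chi-a)f_y'$ is continuous. By Lemma 1(b), its second differences of step $v$ are at most $C\sigma|v|^{s-1}$ in absolute value.

Let $P$ be the affine function which agrees with $\Gamma'$ at $\pm3b$. Take a point of $[-3b,3b]$ where $|\Gamma'-P|$ is largest, and let $v$ be its distance to the nearer endpoint. The second difference of step $v$ at this point is at least $\max|\Gamma'-P|$ in absolute value. Thus $|\Gamma'-P|\le C\sigma b^{s-1}$ on the interval, and $\Gamma$ is within $C\sigma b^s$ of a quadratic $Q$ with $Q'=P$. The assertions follow from $\nabla Q=0$ and Lagrange interpolation of $Q$. □

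Since $\psi$ need not have moments, we use the classical truncation for triangular arrays. Let $a$ be a median of $\psi(\varepsilon_j)$, and let $\psi^{[\tau]}$ be $\psi$ clipped to $[a-\tau,a+\tau]$. Put $q_\tau:=\min\{(\psi-a)^2/\tau^2,1\}$ for $\tau>0$ and $q_0:=1\{\psi\ne a\}$. With $\kappa:=1/100$, define

$$\tau(y):=\min\{\tau\ge0:E_yq_\tau\le\kappa/N\},\qquad\Gamma_z(y):=E_y\psi^{[\tau(z)]},\qquad\gamma(y):=\Gamma_y(y).$$

By continuity, $E_yq_{\tau(y)}=\kappa/N$ if $\tau(y)>0$. The symbol $o_P(0)$ denotes a variable which vanishes with probability tending to one.

**Lemma 3** *Let $y,z$ be bounded, and let $U_i$, $i\in I$, be independent with density $f_y$.*

(a) *For $\lambda>0$,*
$$P\Big(\Big|\sum_{i\in I}w_i\big(\psi(U_i)-\gamma(y)\big)\Big|>\lambda\tau(y)\Big)\le\kappa(1+\lambda^{-2})\frac{|I|}N.$$

(b) *Suppose that $\tau(y)>0$ and that $w_i\ge c$ for at least $cN$ indices in $I$. If $V$ is independent of the $U_i$, then $V+\sum_Iw_i\psi(U_i)$ is not $o_P(\tau(y))$ along any subsequence.*

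(c) $|\Gamma_z(y)-\gamma(y)|\le C\max\{\tau(y),\tau(z),\tau(2y-z)\}/N$.

**Proof.** (a) Clipping at $\tau(y)$ changes a term with probability at most $\kappa/N$. A clipped term has variance at most $\kappa\tau(y)^2/N$. Apply Chebyshev's inequality.

(b) By Lemma 1(a), $\int f^2/f_y\le C$. Hence, by the Cauchy–Schwarz inequality, both $\{\psi\le a\}$ and $\{\psi\ge a\}$ have probability at least $c$ under $f_y$. If $\xi,\xi'$ are independent copies of $\psi(U_i)/\tau(y)$, it follows that

$$E\min\{(\xi-\xi')^2,1\}\ge cE_yq_{\tau(y)}=c\kappa/N.$$

Since $1-x^{-1}\sin x\ge c\min(x^2,1)$, we obtain

$$\int_0^1\sum_{i\in I}\big(1-|Ee^{\mathrm i\omega w_i\xi}|^2\big)\,d\omega\ge c.$$

If $V+\sum_Iw_i\psi(U_i)$ were $o_P(\tau(y))$, then $\prod_I|Ee^{\mathrm i\omega w_i\xi}|^2$ would tend to one uniformly on $[0,1]$, and the integral would tend to zero.

(c) Let $\tau$ be the maximum in the assertion. Then $|E_y\psi^{[\tau]}-\gamma(y)|\le\kappa\tau/N$. The functions $\psi^{[\tau]}$ and $\psi^{[\tau(z)]}$ differ only on $B=\{|\psi-a|>\tau(z)\}$, and there by at most $\tau q_\tau^{1/2}$. Lemma 1(a) gives

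$$|E_y\psi^{[\tau]}-\Gamma_z(y)|\le C\tau\,(E_z1_B)^{1/2}(E_{2y-z}q_\tau)^{1/2}\le C\tau/N.\qquad\square$$

To use (3), we have to condition on the central observation. Suppose that its score is $\psi(U_0)$ with $Eq_\tau(U_0)=O(1/N)$. Then $\psi(U_0)=a+o_P(\tau)$, and this remains true conditionally on any event of probability at least $c$. Therefore

$$\text{replacing the conditioned }U_0\text{ by an unconditioned copy changes the sum by }o_P(\tau).\tag{6}$$

The next lemma compares two windows on opposite sides of the jump.

**Lemma 4** *Let $y,z>0$ with $y+z\in[d_1,d_2]$. Let $\eta\to0$ satisfy $\eta\ge1/(nh)$ and $R=o(h\eta\min(y,z)^2)$. Then $\Delta:=\gamma(y)-\gamma(-z)$ is positive for large $n$, and*

$$|\gamma(y)+\gamma(-z)|+\frac{\tau(y)+\tau(-z)}N=O(\eta\Delta).$$

**Proof.** Take $m=d\,1\{x^{(1)}\ge\frac12\}$ with $d=y+z$. Let $e_k$ be the sum of the mean squared errors at the $k$th design points to the left and to the right of the jump, with complete windows. For $D=2$, at least half of the rows have complete windows there, and $e_k$ is the same in all of them. Thus $\sum_{k\le\eta nh}e_k\le2nR$, and there is an integer $k$ with

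$$1\le k\le\eta nh,\qquad e_k\le4R/(h\eta).\tag{7}$$

Let $U_i$ and $V_i$ be independent with densities $f_y$ and $f_{-z}$. At the left and the right point, $S_j(y)$ is distributed as

$$S^+=\sum_{i_1<k}w_i\psi(U_i)+\sum_{i_1\ge k}w_i\psi(V_i),\qquad S^-=\sum_{i_1\le-k}w_i\psi(U_i)+\sum_{i_1>-k}w_i\psi(V_i),$$

respectively. By (3), (7) and Markov's inequality,

$$P(S^+>0\mid U_0<0)\to1,\qquad P(S^-<0\mid V_0>0)\to1.$$

Here the conditioning events have probability at least $c$ because $f>0$.

Put $\tau=\max\{\tau(y),\tau(-z)\}$. If $\tau=0$, each sum equals $Wa$ with conditional probability at least $1-9\kappa-o(1)$, which is impossible. So $\tau>0$ for large $n$, and (6) gives $S^+\ge-o_P(\tau)$ and $S^-\le o_P(\tau)$.

The two sums differ only at the $O(\eta N)$ offsets with $|i_1|<k$. Let $W_k=O(\eta N)$ be their total weight. Lemma 3(a) gives $S^+-S^-=W_k\Delta+o_P(\tau)$. Hence

$$-o_P(\tau)\le S^+\le W_k\Delta+o_P(\tau).\tag{8}$$

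By Lemma 3(b), $\liminf W_k\Delta/\tau>0$. This proves $\Delta>0$ and $\tau=O(\eta N\Delta)$.

By Lemma 3(a) and the symmetry of $K$, with probability at least $1-18\kappa$ the sum $S^+$ is within $2\tau$ of

$$\tfrac12W\big(\gamma(y)+\gamma(-z)\big)+\tfrac12W_k\Delta.\tag{9}$$

Comparison with (8) completes the proof. □

Varying the jump height now gives the rigidity property.

**Lemma 5** *The number $M:=\gamma(d_1/2)$ is positive for large $n$. Uniformly in $b\le|y|\le d_1/2$,*

$$\gamma(y)=M\big(\operatorname{sgn}y+o(1)\big),\qquad\tau(y)=o(NM).$$

**Proof.** Let $\eta=\max\{(R/\bar R)^{1/2},1/(nh)\}$. Then $R=o(h\eta b^2)$, so Lemma 4 applies to all $y,z\ge b$ with $y+z\in[d_1,d_2]$. It gives $\gamma(y)\sim-\gamma(-z)>0$ and $\tau(y)+\tau(-z)=o(N\gamma(y))$.

If $b\le y\le y'\le d_1/2$ and $y'-y\le d_2-d_1$, then both $y$ and $y'$ can be paired with $z=d_1-y$. Thus $\gamma(y)\sim\gamma(y')$. A bounded number of such steps leads from $y$ to $d_1/2$. Negative arguments are treated in the same way, and the pair $y=z=d_1/2$ gives $\gamma(-d_1/2)\sim-M$. □

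This shape of the expected score has two costs. The first arises in smooth regions.

**Lemma 6** *For large $n$, $\bar R\,Nb^{2s-2}\ge c$.*

**Proof.** Write $\tau=\tau(0)$, $q=q_\tau$ and $\Gamma=\Gamma_0$. By Lemmas 3(c) and 5,

$$\Gamma(y)=M\operatorname{sgn}y+o(M)+O(\tau/N)\qquad\text{for }y=\pm b,\pm3b.$$

So $\nabla\Gamma=4M+o(M)+O(\tau/N)$. Apply Lemma 2 with $\sigma\le\tau/\sqrt N$. Its first bound gives $M\le C\tau(b^s/\sqrt N+1/N)$, and in particular $\tau>0$. Its second bound then gives

$$\sup_{|y|\le b}|\Gamma'(y)|\le C\tau\Big(\frac{b^{s-1}}{\sqrt N}+\frac1{bN}\Big).\tag{10}$$

Let $\zeta=(R\bar R)^{1/4}$. Then $R=o(\zeta^2)$, $\zeta=o(b)$ and $\zeta\le n^{-1/4}$. Split the next integral according to whether $|f_{\pm\zeta}/f-1|\le\zeta^{1/4}$. Lemma 1(d) with $p=48$ yields

$$\int q\,|f_{\pm\zeta}-f|\le\zeta^{1/4}\kappa/N+C\zeta^{12}=o(1/N).\tag{11}$$

Take independent triples $(U_i,U_i^+,U_i^-)$ with marginal densities $f,f_\zeta,f_{-\zeta}$, in which each pair $(U_i,U_i^\pm)$ is maximally coupled. Let $T,T^+,T^-$ be the corresponding weighted score sums over a complete window. The left side of (11) equals

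$$E\big[(q(U_i)+q(U_i^\pm))\,1\{U_i\ne U_i^\pm\}\big].$$

Hence, with probability tending to one, clipping at $\tau$ does not change $T^\pm-T$. Moreover, the clipped difference has variance $o(\tau^2)$. Thus

$$T^\pm-T=W\big(\Gamma(\pm\zeta)-\Gamma(0)\big)+o_P(\tau).$$

For the step function of Lemma 4, a fixed positive fraction of the design points have complete windows on which $m=0$. Their common mean squared error is $O(R)=o(\zeta^2)$. By (3) with $y=\pm\zeta$, together with (6) and (11), we get $T^+\ge-o_P(\tau)$ and $T^-\le o_P(\tau)$.

If $N\zeta\sup_{|y|\le b}|\Gamma'(y)|$ were $o(\tau)$ along a subsequence, it would follow that $T=o_P(\tau)$, contrary to Lemma 3(b). So (10) implies $\zeta b^{s-1}\sqrt N+\zeta/b\ge c$. Since $\zeta/b\to0$ and $\zeta^2\le\bar R$, the assertion follows. □

The second cost is that the descent can be stopped by a false zero. The proof uses the second moment method for mixtures of alternatives; see Ingster and Suslina (2003).

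**Lemma 7** *If $s<3$ and $b\le n^{-c}$ for some $c>0$, then $\liminf Nb^{2s+4}/\log n>0$.*

**Proof.** Suppose that $Nb^{2s+4}=o(\log n)$ along a subsequence. Put $\eta=\max\{b^2,1/(nh)\}$. Then $\eta\to0$ and $R=o(h\eta)$. Since $N\le(nh)^2$, also $N\eta^2b^{2s}=o(\log n)$. Choose $\theta\to0$ with

$$\eta=o(\theta),\qquad N\theta^2b^{2s}=o(\log n).\tag{12}$$

Take the step function of height $d=d_1$ and an integer $k$ as in (7). Let $x_j$ be the $k$th point to the left of the jump. Choose $y_1,\dots,y_J\in[d/8,d/4]$ with spacing $3\sqrt b$ and $J\ge cb^{-1/2}$. Let $P^*$ be the law of the data given $Y_j>d/4$. Since $e_k\to0$, (3) shows that

$$P^*\big(S_j(y_l)>0\text{ for all }l\big)\to1.\tag{13}$$

Let $\phi^\circ=\phi\,1_{[-\sqrt b,\sqrt b]}$. This function is bounded and odd. Define $P_l$ by modifying $P^*$ so that the errors $\varepsilon_{j+i}$ in the window with $i_1<0$ have density

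$$f(u)-\theta\phi^\circ(y_l-u).$$

For large $n$ this is a density, and it is at most $2f$. The perturbations for different $l$ have disjoint supports. Hence the likelihood ratios $\Lambda_l=dP_l/dP^*$ are uncorrelated, and by Lemma 1(c) and (12),

$$\operatorname{var}\Big(J^{-1}\sum_l\Lambda_l\Big)\le J^{-1}\exp(CN\theta^2b^{2s})\to0.$$

So (13) also holds under $J^{-1}\sum_lP_l$. We obtain a contradiction by showing that $P_l(S_j(y_l)<0)\ge\frac12$ for all $l$ and large $n$.

Write $y=y_l$ and $\tau=\max\{\tau(y),\tau(y-d)\}$. Clip the terms of $S_j(y)$ at $\tau(y)$ on the left of the jump and at $\tau(y-d)$ on the right. As in Lemma 3(a), with $P_l$-probability at least $1-36\kappa-o(1)$, the sum $S_j(y)$ is within $\tau$ of the expectation of the clipped sum.

Without the perturbation, this expectation is (9) with $z=d-y$, up to $O(\tau)$ for the central term. By Lemmas 4 and 5, both (9) and $\tau$ are $O(\eta NM)$, uniformly in $l$. The perturbation subtracts $\theta W'\int\psi^{[\tau(y)]}\phi^\circ$, where $W'=\sum_{i_1<0}w_i$ is of order $N$. Since $\int\phi=\int\phi^\circ=0$, Lemma 1(c) gives

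$$\int\psi^{[\tau(y)]}\phi^\circ=\nabla\Gamma_y-\int_{|u|>\sqrt b}\big(\psi^{[\tau(y)]}-a\big)\phi=\nabla\Gamma_y+O\big(\tau N^{-1/2}b^{(s+3)/2}\big).$$

After multiplication by $\theta W'$, the remainder is $O(\tau\sqrt{\log n}\,b^{(3-s)/2})=o(\tau)$. For $v=\pm b,\pm3b$, the numbers $|v|$, $y$ and $|2v-y|$ lie in $[b,d_1/2]$. Lemmas 3(c) and 5 therefore give $\nabla\Gamma_y=4M+o(M)$. Altogether, with $P_l$-probability at least $\frac12$,

$$S_j(y_l)\le C\eta NM-c\,\theta NM<0.\qquad\square$$

**Proof of Theorem 1.** If the theorem is false, then $R=o(r_n(s))$ along a subsequence. Put $\bar R=(R\,r_n(s))^{1/2}$, so that (4) holds and $\bar R=o(r_n(s))$. Substituting $b^2=\bar R/h$ and $N=(nh)^D$ in Lemma 6 gives

$$\bar R^{\,s}n^Dh^{D+1-s}\ge c.\tag{14}$$

For $s=D+1$ this contradicts (4).

For $s<D+1$, (5) shows that $b\le n^{-c}$, and Lemma 7 gives

$$\bar R^{\,s+2}n^Dh^{D-s-2}\ge c\log n.\tag{15}$$

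Raise (14) to the power $s+2-D$ and (15) to the power $D+1-s$, and multiply. The bandwidth cancels, leaving

$$\bar R^{\,s+2D+2}\,n^{3D}\ge c(\log n)^{D+1-s}.$$

This contradicts $\bar R=o(r_n(s))$. □

If the errors have finite variance, the score $\psi(u)=u$ has risk $O(h+1/N)$. So for $s=D+1$ the bound is then attained by the mean smoother with $h=n^{-D/(D+1)}$.

## 4 Lower bound for a fixed score function with shrinking scale

For $s<D+1$, Theorem 1 leaves room for an improvement on the linear rate. The estimator of Chu et al. (1998) does not in general achieve one. The conditions on $L$ and $g_n$ in the next theorem are weaker than those of Hillebrand and Müller (2006).

**Theorem 2** *Let Assumption $\mathcal F_s$ hold for some $s>1$, and suppose that $f$ is not affine on $[0,d_1/2]$. Let $L$ be a bounded probability density with a bounded continuous derivative. If $g_n\to0$ and $(nh_n)^Dg_n\to\infty$, then*

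$$\liminf_{n\to\infty}\ n^{D/(D+1)}R_n\big(-L'(\cdot/g_n),h_n\big)>0.$$

**Proof.** Otherwise (4) holds along a subsequence, and Lemma 5 applies. Write $g=g_n$ and $\psi=-L'(\cdot/g)$. Integration by parts gives

$$E_y\psi=g\int L(u/g)f'(u-y)\,du=g^2\int L(v)f'(gv-y)\,dv.\tag{16}$$

Since $f'\in L^1$, we have $E_y\psi=O(g)$. On the other hand, $E_y\psi^2\ge cg$ for bounded $y$. Hence $NE_y(\psi-a)^2\ge cNg\to\infty$. It follows that $\tau(y)\ge2\sup|L'|$ for large $n$, so nothing is clipped and $\gamma(y)=E_y\psi$.

By (16) and the continuity of translations in $L^1$, the functions $g^{-2}\gamma$ converge to $-f'$ in $L^1(0,d_1/2)$. Along a further subsequence they converge almost everywhere. By Lemma 5, $\gamma(y)/\gamma(y')\to1$ for all $y,y'\in(0,d_1/2]$. So $f'$ is almost everywhere constant on this interval, contrary to the assumption. □

## 5 Upper bounds for the coupled and the global smoother under Assumption $\mathcal G_s$

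Lemma 5 suggests a score function whose expectation is a smoothed sign function. Let $\Phi$ be the standard normal distribution function, $G_g(u):=2\Phi(u/g)-1$, and

$$\psi_g(u):=\frac2\pi\int_0^\infty\frac{\sin\omega u}{\omega}\,\frac{e^{-g^2\omega^2/2}}{\hat f(\omega)}\,d\omega.$$

By Fubini's theorem, $E\psi_g(y-\varepsilon_j)=G_g(y)$. Functions of this kind are known from the deconvolution of distribution functions (Fan (1991)) and as corrected scores in measurement error models (Stefanski (1989), Wang et al. (2012)). For $f(u)=e^{-|u|}/2$,

$$\psi_g(u)=2\Phi(u/g)-1+2g^{-3}u\,\Phi'(u/g).$$

This is a smoothed median score plus a Gaussian redescending score with shrinking scale.

To obtain a score which redescends to zero, let $\psi$ be $\psi_g$ multiplied by a continuous function equal to $1$ on $[-2n,2n]$ and to $0$ outside $[-3n,3n]$. Let $\rho$ be a primitive of $\psi$. The global smoother $\tilde m_n(x_j)$ is the smallest minimizer of $\sum_iw_i\rho(y-Y_{j+i})$ over $y\in[-n,n]$. We denote its maximal risk over $\mathcal M$ by $\tilde R_n(\psi,h)$.

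**Theorem 3** *Let Assumption $\mathcal G_s$ hold with $1<s<D+1$.*

(a) *For $g=\big((\log n)^{D+1}/n^D\big)^{1/(2s+4D+4)}$ and $h=g^4/\log n$,*
$$R_n(\psi,h)=O(r_n(s)).$$

(b) *For $g=(\log n/n^D)^{1/(2s+2D+2)}$ and $h=g^2$,*
$$\tilde R_n(\psi,h)=O\big((\log n/n^D)^{2/(s+D+1)}\big).$$

Since $2/(s+D+1)>3/(s+2D+2)$ for $s<D+1$, Theorems 1 and 3 combine as follows.

**Corollary 1** *If $\mathcal F_s$ and $\mathcal G_s$ hold with $1<s<D+1$, then $\inf_{\psi,h}R_n(\psi,h)$ has the exact order $r_n(s)$. The risk of the global smoother of Theorem 3(b) is smaller than this infimum by a positive power of $n$.*

Two lemmas are needed for Theorem 3. We have $N=g^{-2s-4}\log n$ in case (a) and $N=g^{-2s-2}\log n$ in case (b). In both cases $h=o(g)$, $nh\to\infty$, $Ng\ge\log n$, and

$$\delta:=C_1g^{-s}\sqrt{\log n/N}\to0,$$

where $C_1$ is a large constant.

Fix $m\in\mathcal M$ and $j$. Let $p_i\le C/N$ be the weights of the window, normalized to sum to one. Put

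$$\bar S(y):=\sum_ip_i\psi_g(y-Y_{j+i}),\qquad Z(y):=\bar S(y)-E\bar S(y),\qquad A:=C_0+2d_2+1.$$

All bounds below are uniform in $m$ and $j$.

**Lemma 8** *There is an event $\Omega$ with $P(\Omega^c)\le Cn^{-7}$ on which*

$$\max_i|Y_i|\le n,\qquad\sup_{|y|\le n}|Z(y)|\le\delta,\qquad\sup_{|y|,|y'|\le A}\Big|\int_{y'}^yZ\Big|\le g\delta.$$

*Moreover, $E\sup_IZ^2\le Cg^{-2s}/N$ for every interval $I$ of length $4g$.*

**Proof.** Write $\psi_g=G_g+X'$ with

$$X(u)=-\frac2\pi\int_0^\infty\cos(\omega u)\,\frac{1/\hat f(\omega)-1}{\omega^2}\,e^{-g^2\omega^2/2}\,d\omega.$$

By $\mathcal G_s$, the fraction in the integrand lies between $0$ and $C(1+\omega)^{s-3/2}$. As $s>1$, Plancherel's identity and direct integration give

$$\|X^{(k)}\|_2\le Cg^{1-s-k},\qquad\|X^{(k)}\|_\infty\le Cg^{1/2-s-k}\qquad(k=0,1,2).$$

Since $f$ is bounded, $EZ(y)^2\le Cg^{-2s}/N$ and $EZ'(y)^2\le Cg^{-2s-2}/N$. The last assertion now follows from

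$$\sup_IZ^2\le Cg^{-1}\int_IZ^2+Cg\int_IZ'^2.$$

Bernstein's inequality and $Ng\ge\log n$ give $P(|Z(y)|>\delta/2)\le2n^{-cC_1}$ for each $y$. The Lipschitz constant of $Z$ is bounded by a power of $n$. A grid of polynomial size therefore gives the uniform bound on $Z$ if $C_1$ is large.

For $|y|\le A$, the integral $\int_0^yZ$ is the centered weighted sum of the variables

$$\int_0^yG_g(v-Y_{j+i})\,dv+X(y-Y_{j+i})-X(-Y_{j+i}).$$

They have variance $O(g^{2-2s})$ and are bounded by $Cg^{1/2-s}$. So the same argument applies with $g\delta/2$ in place of $\delta$. The bound on $\max|Y_i|$ follows from the existence of all moments. □

Let $\beta_j$ be the total normalized weight on the same side of the jump as $x_j$, minus that on the other side.

**Lemma 9** *Apart from an exceptional fraction $O(h^2+1/n)$ of the design points, $\beta_j>0$. For every nonincreasing $e:(0,1)\to[0,\infty)$, the sum over the nonexceptional points satisfies*

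$$n^{-D}\sum_{j:\,\beta_j<1}e(\beta_j)\le Ch\int_0^1e(\beta)\,d\beta.$$

**Proof.** We treat $D=2$; for $D=1$ omit the second coordinate. Let $z_j=|x_j^{(1)}-t(x_j^{(2)})|$. If $z_j>(1+C_0)h$, then $\beta_j=1$. Call any other point exceptional if $z_j<2C_0h^2+2/n$, or if $x_j^{(2)}$ is within $h$ of $0$, of $1$ or of a corner. These points form a fraction $O(h^2+1/n)$.

At each remaining point the window is complete. Within it, $t$ differs from its tangent at $x_j^{(2)}$ by at most $z_j/4$. Thus all window points $x_j+v$ in the strip

$$|v^{(1)}-t'(x_j^{(2)})v^{(2)}|\le z_j/2$$

lie on the side of $x_j$. Outside the strip, this holds for at least one point of each pair $x_j\pm v$. By the symmetry of $K$, $\beta_j$ is at least the normalized weight of the strip, which is at least $cz_j/h$.

It follows that, for every $\beta\in(0,1)$, the nonexceptional points with $\beta_j\le\beta$ form a fraction at most $Ch\beta$. Integration over the level sets of $e$ gives the assertion. □

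**Proof of Theorem 3.** Write $m_j=m(x_j)$. The function $S_j$ vanishes outside a set of measure at most $6n^3$, so $|m_n(x_j)-Y_j|\le6n^3$. Also $|\tilde m_n(x_j)|\le n$. Hence $\Omega^c$ contributes $O(1/n)$ to either mean squared error.

We now work on $\Omega$, where $S_j$ is a positive multiple of $\bar S$ on $[-n,n]$. We bound errors to the right of $m_j$, the other side being symmetric. Note that

$$E\bar S(y)=\sum_ip_iG_g\big(y-m(x_{j+i})\big).$$

For $y\ge m_j+C_0h+d_2+g$ this is at least $2\Phi(1)-1>\delta$. Thus $\bar S$ is positive on $[A,n]$, and likewise negative on $[-n,-A]$. Both estimators are therefore zeros of $\bar S$ in $[-A,A]$, and their errors are bounded.

For $v\ge0$,

$$E\bar S(m_j+C_0h+v)\ge\beta_j-1+G_g(v)\ge\beta_j-e^{-v^2/(2g^2)}.\tag{17}$$

*Points with $\beta_j=1$.* A zero at $m_j+C_0h+v$ with $v\ge0$ satisfies $G_g(v)\le\delta$, and hence $v\le g$. Since $G_g(v)\ge cv/g$ on $[0,g]$, we get $v\le Cg\sup_{|y-m_j|\le2g}|Z(y)|$. By Lemma 8, these points contribute $O(h^2+g^{2-2s}/N)$ to either risk.

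*Points with $0<\beta_j<1$.* Put $y_j=m_j+C_0h+g\sqrt{2\log(4/\beta_j)}$. By (17), $E\bar S\ge3\beta_j/4$ to the right of $y_j$. If $\beta_j\ge4\delta$, then $\bar S$ has no zero in $[y_j,n]$. Consequently

$$(m_n(x_j)-m_j)^2\le C\big(h^2+g^2\log(4/\beta_j)+1\{\beta_j<4\delta\}\big).$$

For the global smoother, $\tilde m_n(x_j)>y_j$ implies

$$0\ge\int_{y_j}^{\tilde m_n(x_j)}\bar S\ \ge\ \tfrac34\beta_j\big(\tilde m_n(x_j)-y_j\big)-g\delta.$$

Consequently

$$(\tilde m_n(x_j)-m_j)^2\le C\big(h^2+g^2\log(4/\beta_j)+\min\{1,g\delta/\beta_j\}^2\big).$$

Summing with Lemma 9, we obtain

$$R_n(\psi,h)\le C\Big(\frac1n+h^2+\frac{g^{2-2s}}N+hg^2+h\delta\Big),\qquad\tilde R_n(\psi,h)\le C\Big(\frac1n+h^2+\frac{g^{2-2s}}N+hg^2+hg\delta\Big).$$

In case (a), $\delta=C_1g^2$, and the first bound is $O(g^6/\log n)=O(r_n(s))$. In case (b), $\delta=C_1g$, and the second bound is $O(g^4)$. □

The two bounds differ only in their last terms. The coupled smoother is stopped as soon as the noise changes the sign of $\bar S$. The global smoother is misled only by the integrated noise, which is smaller by the factor $g$. Lemma 7 shows that no other score function removes this loss.

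The score functions of Theorem 3 require knowledge of $f$. We do not claim that the rate in part (b) is optimal among global M-kernel smoothers.

## References

[1] Arias-Castro, E. and Donoho, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? Ann. Statist. 37, 1172-1206.

[2] Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. SIAM J. Imaging Sci. 5, 944-992.

[3] Chu, C. K., Glad, I. K., Godtliebsen, F. and Marron, J. S. (1998). Edge-preserving smoothers for image processing. J. Amer. Statist. Assoc. 93, 526-541.

[4] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19, 1257-1272.

[5] Härdle, W. and Gasser, T. (1984). Robust nonparametric function fitting. J. R. Statist. Soc. B 46, 42-51.

[6] Hillebrand, M. and Müller, Ch. H. (2006). On consistency of redescending M-kernel smoothers. Metrika 63, 71-90.

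[7] Hillebrand, M. and Müller, Ch. H. (2007). Outlier robust corner-preserving methods for reconstructing noisy images. Ann. Statist. 35, 132-165.

[8] Ingster, Yu. I. and Suslina, I. A. (2003). Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

[9] Maleki, A., Narayan, M. and Baraniuk, R. G. (2012). Suboptimality of nonlocal means for images with sharp edges. Appl. Comput. Harmon. Anal. 33, 370-387.

[10] Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Comm. Statist. Theory Methods 18, 4335-4358.

[11] Wang, H. J., Stefanski, L. A. and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. Biometrika 99, 405-421.
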